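# Dual Variables as Sensitivity Indicators: A Short Proof for Primal-Dual Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual continual learning allocates memory according to the dual variables of an empirical, non-convex problem. Elenter et al. (2023) justify this rule by showing that these variables are approximate subgradients of the optimal value of a statistical, convex problem. We give a short proof of their theorem. One chain of four inequalities replaces their separate analyses of approximation and sampling. The proof uses no intermediate dual problem, no derivative of a dual function and no complementary slackness. It lowers the coefficient of the sampling error from 6 to 2 and also gives a bound that needs no curvature. We recover the explicit form of their constant in a few more lines, and we find the sharp threshold up to which their error term can be read as a constant offset.

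## 1 Approximate Sensitivity is Dual Near-Optimality

A continual learner with a small replay buffer must decide which past tasks deserve memory. Elenter, NaderiAlizadeh, Javidi and Ribeiro (2023) make this decision with the Lagrange multipliers of the no-forgetting constraints. Their Theorem 1 says that these multipliers measure the cost of remembering each task, even though they are computed from finitely many samples with a model of finite capacity.

We derive that theorem from a direct comparison showing that the empirical multiplier nearly maximizes the statistical dual function (**Contribution 1**). The same comparison gives the explicit constant in the theorem without an analysis of the curvature of the dual function (**Contribution 2**). It also shows when the error can be taken to be independent of the perturbation (**Contribution 3**).

Fix the current task $t$. For $k\le t$, write
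$$L_k(\phi)=\mathbb E_{\mathfrak D_k}[\ell(\phi(x),y)]$$
for the risk of a predictor $\phi$ on task $k$, and $\hat L_k(\phi)$ for its average loss on the $n_k$ available samples of that task. The vectors $L=(L_1,\dots,L_{t-1})$ and $\hat L=(\hat L_1,\dots,\hat L_{t-1})$ collect the past tasks. Predictors range over a compact set $\mathcal F\subset L_2$ on which the risks are finite, and $\mathcal F$ contains the models $f_\theta$, $\theta\in\Theta$. For forgetting tolerances $\epsilon\in\mathbb R^{t-1}$, the best achievable risk on the current task is
$$\tilde P_t(\epsilon)=\inf\{L_t(\phi):\ \phi\in\mathcal F,\ L(\phi)\le\epsilon\},\tag{$\tilde P_t$}$$
with $\inf\emptyset=+\infty$. Two questions follow: (i) How well does an empirical multiplier predict the response of $\tilde P_t$ to a change in $\epsilon$? (ii) Which part of the answer needs curvature?

Section 2 sets up the dual problems and the assumptions, and Section 3 states the results. Related work and complete proofs are in the appendix, with the main argument in Appendix A.3.

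## 2 Two Problems in the Dual Domain

For $\lambda\in\mathbb R^{t-1}_+$, the statistical and empirical Lagrangians are
$$\mathcal L(\phi,\lambda)=L_t(\phi)+\langle\lambda,L(\phi)-\epsilon\rangle,\qquad \hat{\mathcal L}(\phi,\lambda)=\hat L_t(\phi)+\langle\lambda,\hat L(\phi)-\epsilon\rangle .$$
The learner solves the first of the following problems, while the second is the dual of $(\tilde P_t)$:
$$\lambda^\star\in\arg\max_{\lambda\ge0}\hat g(\lambda),\qquad \hat g(\lambda)=\inf_{\theta\in\Theta}\hat{\mathcal L}(f_\theta,\lambda),\tag{$D_t$}$$
$$\tilde\lambda^\star\in\arg\max_{\lambda\ge0}\tilde g(\lambda),\qquad \tilde g(\lambda)=\inf_{\phi\in\mathcal F}\mathcal L(\phi,\lambda).\tag{$\tilde D_t$}$$
As in the original theorem, $\lambda^\star$ is taken as given. The existence of $\tilde\lambda^\star$ is shown in Appendix A.2. Our hypotheses are Assumptions 2 and 3 of Elenter et al. (2023).

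**Assumption 1.** Every $\phi\in\mathcal F$ lies within $L_2$ distance $\nu$ of some model $f_\theta$.

**Assumption 2.** The set $\mathcal F$ is convex, each $\ell(\cdot,y)$ is convex and $M$-Lipschitz, and some $\phi\in\mathcal F$ has $L_k(\phi)<\epsilon_k$ for all $k<t$.

Following that paper, the $L_2$ norm is understood to control all tasks, so that $|L_k(\phi)-L_k(\psi)|\le M\|\phi-\psi\|_{L_2}$.

Sampling enters the theorem through the *sample complexity function* $\zeta(n,\delta)$. This is a function, nonincreasing in $n$, such that for each task $k$, with probability at least $1-\delta$,
$$\sup_{\theta\in\Theta}|L_k(f_\theta)-\hat L_k(f_\theta)|\le\zeta(n_k,\delta).\tag{1}$$
Elenter et al. (2023) quote a rate for $\zeta$ from Shalev-Shwartz et al. (2009). Their theorem is stated in terms of $\zeta$ itself, and neither proof uses the rate.

Finally, the *curvature* $\mu>0$ is a strong concavity constant of $\tilde g$ on the segment joining $\tilde\lambda^\star$ to $\lambda^\star$. That is, $\tilde g+\frac\mu2\|\cdot\|_2^2$ is concave on this segment.

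## 3 Sensitivity of Empirical Dual Variables

We write $-\lambda^\star\in\partial_\omega\tilde P_t(\epsilon)$ when
$$\tilde P_t(\epsilon+\gamma)-\tilde P_t(\epsilon)\ \ge\ -\langle\lambda^\star,\gamma\rangle-\omega\|\gamma\|_2\qquad\text{for all }\gamma\in\mathbb R^{t-1}.\tag{2}$$
This is the inequality that concludes the original proof (Elenter et al., 2023, Appendix A.5). The discussion in that paper also displays a version with the constant offset $\omega$, which we treat in Section 3.3.

### 3.1 One Comparison Yields the Theorem

Define the sampling error at a multiplier $\lambda$, and the total error, by
$$e(\lambda)=\zeta(n_t,\delta)+\sum_{k<t}\lambda_k\,\zeta(n_k,\delta),\qquad \eta=M\nu(1+\|\lambda^\star\|_1)+e(\lambda^\star)+e(\tilde\lambda^\star).$$
Let $\Delta=\max\{\|\lambda^\star\|_1,\|\tilde\lambda^\star\|_1\}$, and let $\tilde n$ be the smallest of the sample sizes $n_1,\dots,n_t$, or any lower bound on them. Then
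$$\eta\le M\nu(1+\|\lambda^\star\|_1)+2\zeta(\tilde n,\delta)(1+\Delta).\tag{3}$$

> **Theorem 1.** Let Assumptions 1 and 2 hold. With probability at least $1-t\delta$, all maximizers $\lambda^\star$ and $\tilde\lambda^\star$ satisfy the following.
>
> **(a)** For every $\gamma\in\mathbb R^{t-1}$,
> $$\tilde P_t(\epsilon+\gamma)-\tilde P_t(\epsilon)\ge-\langle\lambda^\star,\gamma\rangle-\eta .$$
>
> **(b)** If $\tilde g$ has curvature $\mu>0$, then $\|\lambda^\star-\tilde\lambda^\star\|_2\le\sqrt{2\eta/\mu}$, and
> $$-\lambda^\star\in\partial_\omega\tilde P_t(\epsilon)$$
> for every $\omega\ge\sqrt{2\eta/\mu}$. In particular, this holds for
> $$\omega^2=\frac2\mu\Big[M\nu(1+\|\lambda^\star\|_1)+6\zeta(\tilde n,\delta)(1+\Delta)\Big].\tag{4}$$

Part (b) with the constant (4) is Theorem 1 of Elenter et al. (2023). By (3), the 6 can be replaced by 2. Part (a) remains informative when $\tilde g$ has no curvature, in which case (4) is infinite.

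The original proof passes through a third dual problem, parametrized but statistical, with its own maximizer $\lambda^\dagger$. It compares this problem with $(\tilde D_t)$ in one lemma and with $(D_t)$ in another. It then joins the two using a formula for $\nabla\tilde g$ and complementary slackness.

We observe that only two one-sided estimates matter: a lower bound on $\hat g(\tilde\lambda^\star)$ and an upper bound on $\hat g(\lambda^\star)$. Each follows directly from the definitions, and $\hat g(\tilde\lambda^\star)\le\hat g(\lambda^\star)$ links them. Dropping the third problem also closes a small gap. The last estimate in the proof of Proposition 2 of that paper contains $\|\lambda^\dagger\|_1$, which does not appear in the definition of $\Delta$.

In $\eta$, the sampling error of each past task is weighted by its own multipliers. Storing few samples of a task therefore costs little when those multipliers are small. The term $e(\lambda^\star)$ is the objective of the generalization-aware buffer partition of Elenter et al. (2023, Appendix A.11).

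### 3.2 The Explicit Constant Needs No Curvature Analysis

To make (4) explicit, Elenter et al. (2023, Appendix A.6) prove that $\tilde g$ is strongly concave under further regularity conditions. The same value of $\mu$ can be reached without proving strong concavity. Let $\phi^\star$ solve $(\tilde P_t)$. It exists by compactness.

**Proposition 1.** *In addition to Assumptions 1 and 2, suppose that:*

1. *$L_t$ is $\mu_0$-strongly convex, and $L_1,\dots,L_t$ have $\beta$-Lipschitz gradients on $\mathcal F$;*
2. *for some $\sigma>0$, $\ \|\sum_{k<t}v_k\nabla L_k(\phi^\star)\|_{L_2}\ge\sigma\|v\|_2$ for all $v\in\mathbb R^{t-1}$;*
3. *for $\lambda\in\{\lambda^\star,\tilde\lambda^\star\}$, the gradient of $\mathcal L(\cdot,\lambda)$ vanishes at its minimizer over $\mathcal F$.*

*Then the conclusions of Theorem 1(b) hold, on the same event, with*
$$\mu=\frac{\mu_0\sigma^2}{\beta^2(1+\Delta)^2}.$$

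Conditions 1 and 2 are the hypotheses of the original argument. Condition 3 is the first-order optimality condition invoked in its proof.

### 3.3 When the Error is a Constant Offset

In convex analysis, an $\omega$-subgradient usually means that
$$\tilde P_t(\epsilon+\gamma)-\tilde P_t(\epsilon)\ge-\langle\lambda^\star,\gamma\rangle-\omega\tag{5}$$
for all $\gamma$. Take $\omega$ as in (4). Theorem 1(b) gives (5) whenever $\|\gamma\|_2\le1$. Since $\eta\le\mu\omega^2/2$, Theorem 1(a) gives (5) for *all* $\gamma$ whenever $\mu\omega\le2$. This threshold cannot be raised.

**Proposition 2.** *For every $\kappa>2$, there is a two-task problem satisfying all hypotheses of Theorem 1(b), with $\omega$ given by (4) and $\mu\omega=\kappa$, in which (5) fails for some $\gamma$.*

The obstruction is one of units. Multiplying the loss and the tolerances by a constant multiplies $\tilde P_t$, $\eta$ and $\mu$ by that constant, but leaves $\omega$ unchanged. Thus $\omega$ is an error in slope, and the original theorem must be read as (2) to hold in general. The constant offset that is always valid is $\eta$.

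## 4 Conclusion

Empirical multipliers indicate sensitivity because they nearly maximize the statistical dual function, and four inequalities suffice to show this. Weak duality converts that fact into a bound with a constant offset. Curvature is needed only to turn the offset into an error in slope. Like the original bound, ours depends on the unobserved multiplier $\tilde\lambda^\star$. It also relies on (1), which would need separate justification for buffers filled by adaptive sample selection.

## References

I. Boero, I. Hounie, L. F. O. Chamon and A. Ribeiro (2026a). Everywhere learning: Artificial intelligence with pointwise constraints. arXiv:2606.01557.

I. Boero, J. Nixon and A. Ribeiro (2026b). Learning samples importance: Parameterizing dual variables in everywhere learning. arXiv:2609.36310.

S. Boyd and L. Vandenberghe (2004). *Convex Optimization*. Cambridge University Press.

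L. F. O. Chamon, S. Paternain, M. Calvo-Fullana and A. Ribeiro (2023). Constrained learning with non-convex losses. *IEEE Transactions on Information Theory*. arXiv:2103.05134.

J. Elenter, L. F. O. Chamon and A. Ribeiro (2024). Near-optimal solutions of constrained learning problems. *ICLR*. arXiv:2403.11844.

J. Elenter, N. NaderiAlizadeh, T. Javidi and A. Ribeiro (2023). Primal dual continual learning: Balancing stability and plasticity through adaptive memory allocation. arXiv:2310.00154.

V. Guigues (2022). On the strong concavity of the dual function of an optimization problem. *Journal of Convex Analysis* 29(1), 243–256.

J.-B. Hiriart-Urruty and C. Lemaréchal (1993). *Convex Analysis and Minimization Algorithms II*. Springer.

R. T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.

S. Shalev-Shwartz and S. Ben-David (2014). *Understanding Machine Learning*. Cambridge University Press.

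S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan (2009). Stochastic convex optimization. *COLT*.

## A Appendix

### A.1 Related Work

The setting and Theorem 1(b), with the constant (4), are due to Elenter et al. (2023). We keep their final move, which passes from near-optimality to a distance between multipliers and then applies Cauchy–Schwarz. Near-universality and uniform convergence were used earlier to compare optimal *values* by Chamon et al. (2023), and Boero et al. (2026a) develop such comparisons for pointwise constraints. Elenter et al. (2024) bound the distance between parametrized and unparametrized multipliers in the absence of sampling. The gradient estimates in Appendix A.4 come from the strong concavity proof of Elenter et al. (2023), which parallels work of Guigues (see Guigues, 2022). Here they are applied directly to a near-minimizer of the Lagrangian.

The closest recent result is Theorem 2 of Boero et al. (2026b). For pointwise constraints, it shows that a multiplier learned in a bounded parametric family is a subgradient up to a constant offset that is linear in the approximation and sampling errors. Theorem 1(a) has the same form, and we do not claim that form as new. Their theorem concerns the parametrized value function, includes a bound on its duality gap, and is stated under a strengthened Slater condition and a strongly convex objective. It does not give an error that vanishes with the perturbation, as (2) requires.

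The remaining ideas are classical. The chain in Appendix A.3 follows the textbook analysis of empirical risk minimization (Shalev-Shwartz and Ben-David, 2014, Lemma 4.2), with the multiplier in the role of the hypothesis. The link between near-optimal dual points and approximate subgradients is part of the theory of conjugate functions (Hiriart-Urruty and Lemaréchal, 1993, Chapter XI). Appendix A.2 is standard Lagrangian duality (Boyd and Vandenberghe, 2004, Chapter 5), and we prove it only to keep the paper self-contained.

### A.2 Duality for $\tilde P_t$

**Lemma 1.** *For all $\lambda\ge0$ and all $\gamma$,*
$$\tilde P_t(\epsilon+\gamma)\ge\tilde g(\lambda)-\langle\lambda,\gamma\rangle.\tag{6}$$
*Under Assumption 2, $\tilde g$ attains its maximum over $\lambda\ge0$, and this maximum equals $\tilde P_t(\epsilon)$.*

**Proof.** If $L(\phi)\le\epsilon+\gamma$, then $\tilde g(\lambda)\le\mathcal L(\phi,\lambda)\le L_t(\phi)+\langle\lambda,\gamma\rangle$. Taking the infimum over such $\phi$ gives (6).

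The function $\tilde P_t$ is nonincreasing and bounded below. It is convex because $\mathcal F$ and the risks are convex, and it is finite near $\epsilon$ by strict feasibility. A convex function $\mathbb R^m\to(-\infty,+\infty]$ has a subgradient at every interior point of its domain (Rockafellar, 1970, Theorem 23.4). Let $-\lambda^0$ be a subgradient at $\epsilon$. Monotonicity gives $\lambda^0\ge0$. For every $\phi\in\mathcal F$,
$$L_t(\phi)\ge\tilde P_t(L(\phi))\ge\tilde P_t(\epsilon)-\langle\lambda^0,L(\phi)-\epsilon\rangle .$$
Hence $\tilde g(\lambda^0)\ge\tilde P_t(\epsilon)$, while (6) with $\gamma=0$ gives $\tilde g(\lambda)\le\tilde P_t(\epsilon)$ for all $\lambda\ge0$. ∎

### A.3 Proof of Theorem 1: A Single Comparison

By a union bound, (1) holds for all $t$ tasks with probability at least $1-t\delta$. On this event,
$$|\hat{\mathcal L}(f_\theta,\lambda)-\mathcal L(f_\theta,\lambda)|\le e(\lambda)\qquad\text{for all }\theta\in\Theta,\ \lambda\ge0.\tag{7}$$
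Take any $\phi\in\mathcal F$ and a model $f_\theta$ within distance $\nu$ of it. Then
$$
\begin{aligned}
\tilde g(\tilde\lambda^\star)-e(\tilde\lambda^\star)
&\le \hat g(\tilde\lambda^\star) &&\text{by (7), since all models lie in }\mathcal F,\\
&\le \hat g(\lambda^\star) &&\text{since }\lambda^\star\text{ maximizes }\hat g,\\
&\le \mathcal L(f_\theta,\lambda^\star)+e(\lambda^\star) &&\text{by (7)},\\
&\le \mathcal L(\phi,\lambda^\star)+M\nu(1+\|\lambda^\star\|_1)+e(\lambda^\star) &&\text{since the risks are Lipschitz.}
\end{aligned}
$$
Taking the infimum over $\phi$ and using Lemma 1 gives
$$\tilde g(\lambda^\star)\ \ge\ \tilde g(\tilde\lambda^\star)-\eta\ =\ \tilde P_t(\epsilon)-\eta.\tag{8}$$
Part (a) now follows from (6) at $\lambda=\lambda^\star$.

For part (b), let $r=\|\lambda^\star-\tilde\lambda^\star\|_2$ and $s\in(0,1)$. Maximality of $\tilde\lambda^\star$, strong concavity and (8) give
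$$0\ \ge\ \tilde g\big((1-s)\tilde\lambda^\star+s\lambda^\star\big)-\tilde g(\tilde\lambda^\star)\ \ge\ -s\eta+\tfrac\mu2 s(1-s)r^2 .$$
Dividing by $s$ and letting $s\to0$ yields $r\le\sqrt{2\eta/\mu}$. By (6) at $\lambda=\tilde\lambda^\star$ and Cauchy–Schwarz,
$$\tilde P_t(\epsilon+\gamma)-\tilde P_t(\epsilon)\ \ge\ -\langle\tilde\lambda^\star,\gamma\rangle\ \ge\ -\langle\lambda^\star,\gamma\rangle-r\|\gamma\|_2.\tag{9}$$
This proves (2) for every $\omega\ge\sqrt{2\eta/\mu}$. By (3), the constant (4) is such an $\omega$. ∎

### A.4 Proof of Proposition 1

Inequalities (8) and (9) did not use curvature, so it suffices to show that $r\le\sqrt{2\eta/\mu}$.

Since $\phi^\star$ is feasible and optimal, $\mathcal L(\phi^\star,\lambda)\le\tilde P_t(\epsilon)$ for every $\lambda\ge0$. By Lemma 1, $\phi^\star$ therefore minimizes $\mathcal L(\cdot,\tilde\lambda^\star)$. By (8), it minimizes $\mathcal L(\cdot,\lambda^\star)$ to within $\eta$. The latter function is $\mu_0$-strongly convex, so its minimizer $\psi$ satisfies $\|\phi^\star-\psi\|_{L_2}\le\sqrt{2\eta/\mu_0}$.

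Applying conditions 2, 3 and 1 in that order,
$$
\begin{aligned}
\sigma r&\le\|\nabla_\phi\mathcal L(\phi^\star,\lambda^\star)-\nabla_\phi\mathcal L(\phi^\star,\tilde\lambda^\star)\|_{L_2}\\
&=\|\nabla_\phi\mathcal L(\phi^\star,\lambda^\star)-\nabla_\phi\mathcal L(\psi,\lambda^\star)\|_{L_2}\\
&\le\beta(1+\Delta)\sqrt{2\eta/\mu_0}.
\end{aligned}
$$
This is $r\le\sqrt{2\eta/\mu}$ for the stated $\mu$. ∎

### A.5 Proof of Proposition 2

Choose $0<a\le1-2/\kappa$, and set $b=\sqrt{1+a^2}\in(1,2)$ and $c=\kappa/\sqrt{2ab}$. Let the input space be a single point, so that a predictor is a real number $z$, and let task $k\in\{1,2\}$ always have label $k$. Take
$$\mathcal F=[0,2],\qquad \Theta=[b,2],\qquad f_\theta=\theta,\qquad \epsilon=c,$$
$$\ell(z,1)=c\,|2-z|,\qquad \ell(z,2)=c\sqrt{a^2+z^2}.$$
The constraint reads $z\ge1$, and $z=2$ is strictly feasible. Assumptions 1 and 2 hold with $\nu=b$ and $M=c$. The empirical risks are exact, so we take $\zeta=0$, and both Lagrangians equal
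$$c\big[\sqrt{a^2+z^2}+\lambda(1-z)\big].$$

Evaluating at $z=b$ gives $\hat g(\lambda)\le\hat g(0)-c\lambda(b-1)$. Hence $\lambda^\star=0$ is the unique empirical multiplier.

For $0\le\lambda\le1/b$, the Lagrangian is minimized over $\mathcal F$ at $z=a\lambda/\sqrt{1-\lambda^2}\in[0,1]$. On this interval,
$$\tilde g(\lambda)=c\big(\lambda+a\sqrt{1-\lambda^2}\big),\qquad \tilde g''(\lambda)=-ca\,(1-\lambda^2)^{-3/2}\le-ca .$$
Since $\tilde g(1/b)=cb=\tilde P_2(\epsilon)$, we may take $\tilde\lambda^\star=1/b$ and $\mu=ca$. It follows that
$$\omega=\sqrt{2b/a},\qquad \mu\omega=\kappa,\qquad \eta=cb=\tfrac\kappa2\,\omega .$$

Now let $\gamma=c$, which makes all of $\mathcal F$ feasible. Then $\tilde P_2(\epsilon+\gamma)=ca$, and
$$\tilde P_2(\epsilon)-\tilde P_2(\epsilon+\gamma)-\lambda^\star\gamma=c(b-a)=\Big(1-\frac ab\Big)\eta>\frac2\kappa\,\eta=\omega .$$
Thus (5) fails. ∎

The last inequality is strict, so the failure persists if $\zeta$ is taken positive and small. Letting $a\to0$ also shows that the offset $\eta$ in Theorem 1(a) cannot be multiplied by any constant smaller than one.
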